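# Short Rule Lists Are Hard to Learn Better Than a Coin Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule lists are among the most widely used interpretable classifiers. A small random sample suffices to identify a nearly optimal short rule list, but the known methods that guarantee to find one take exponential time in the worst case. It is natural to ask whether an efficient method can offer some guarantee when the data are perfectly explained by a very short list, and the method may return a much longer one.

We prove that it cannot, unless NP has randomized quasi-polynomial time algorithms. Consider a dataset with $n$ instances and $n$ features that a list of $n^{\varepsilon}$ rules classifies without error. We show that it is hard to find a list of $n^{1-\varepsilon}$ rules, or any linear classifier with that many nonzero weights, whose accuracy is $1/2+\varepsilon$. We also determine two exponents for efficient learners that output rule lists or linear classifiers of any size over $d$ features. Such learners need $d^{1-o(1)}$ examples to weakly learn short rule lists, and they cannot tolerate a fraction $d^{-1+\varepsilon}$ of wrong labels. Simple greedy algorithms match all these exponents.

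## 1 Introduction

A model used for consequential decisions should be one that people can inspect. Rule lists [22] meet this requirement when they are short, and much effort has gone into finding short and accurate ones. Exact solvers certify their output but may be very slow [2]. Heuristics are fast but promise nothing about accuracy [7].

Pellegrina and Vandin [21] showed that the number of instances need not be the bottleneck. For constant accuracy, a nearly optimal list of $k$ rules over $d$ features can be found from $O(k\log d)$ random instances. Their algorithm still runs an exact solver on the sample. This leaves open whether any guarantee survives when the search must also be efficient.

There are reasons for hope. If some rule list is perfect, Rivest's greedy algorithm finds a perfect one in polynomial time [22]. However, its output may have as many rules as there are instances or features, and its sample size grows linearly with $d$. One would gladly accept a list of $k^{10}$ rules with 60% accuracy in place of a perfect list of $k$ rules. We show that no such compromise is available.

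*Contributions.* Assume that NP has no randomized quasi-polynomial time algorithms, and fix any $\varepsilon>0$.

- We prove that the rule list problem is as hard as it can be in accuracy and in length simultaneously. On datasets with $n$ instances and $n$ features, no efficient algorithm distinguishes "$n^\varepsilon$ rules give error $0$" from "$n^{1-\varepsilon}$ rules give error at least $1/2-\varepsilon$" (Corollary 5.1).
- We prove that efficient learners that output rule lists or linear classifiers need $d^{1-\varepsilon}$ examples to weakly learn lists of length $d^{\varepsilon}$ (Corollary 5.2). For these learners, this answers negatively Blum's question [6] of whether $\mathrm{poly}(k,\log d)$ examples suffice.
- We prove that these learners cannot beat random guessing when a fraction $d^{-1+\varepsilon}$ of the labels is wrong (Theorem 4.1), while a greedy algorithm tolerates a fraction $o(1/d)$. The result of Feldman et al. [13] needs a constant fraction of wrong labels.

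## 2 Related Works

Two lines of work study the hardness of fitting rule lists. The first concerns length. Hancock et al. [20] showed, under a quasi-polynomial time assumption, that the shortest perfect list cannot be approximated within $2^{\log^{\delta}n}$ for any $\delta<1$. This does not exclude finding a short list with 99% accuracy. Hardness factors $n^{1-\varepsilon}$ were recently obtained for linear codes by Song (see [15]) and by Hair and Sahai [19]. Those results concern solutions of linear systems, and we do not use them.

The second line concerns accuracy. Feldman, Guruswami, Raghavendra and Wu [13] proved that finding a linear classifier with accuracy $1/2+\varepsilon$ is NP-hard when a conjunction, and hence a rule list, has accuracy $1-\varepsilon$. This is the result closest to ours. Ghoshal and Saket [16] extended it to functions of a constant number of linear classifiers. For real-valued features and general linear targets, Feldman et al. [12] reached noise $2^{-\Omega(\sqrt{\log d})}$ under a quasi-polynomial time assumption. To obtain perfectly labelled hard datasets by sampling, the noise must be far smaller than the inverse of the target's length. Our reduction reaches this regime.

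Learning rule lists from few examples is known as attribute-efficient learning [6]. Klivans and Servedio [23] use $2^{\tilde O(k^{1/3})}\log d$ examples and time $d^{\tilde O(k^{1/3})}$. Servedio, Tan and Thaler [24] give further trade-offs and limits for that approach.

Our proof borrows several ideas. Lemma 4.2 is a case of the analytic parallel repetition argument of Dinur and Steurer [10]. Revealing many answers so that the next one becomes determined goes back to Feige and Kilian [11]. Our hash trees are a statistical analogue of Merkle trees [25]. Making the two labels locally indistinguishable is central to [13], and our alternating levels are inspired by lower bounds for the ODD-MAX-BIT function [5, 26]. Expanding graphs were used to reach the exponent $1-\varepsilon$ by Zuckerman [27].

## 3 Preliminaries

An *instance* is a pair $(x,y)\in\{0,1\}^d\times\{0,1\}$. A *rule list* $R$ of length $|R|=k$ consists of $k$ rules "if $x_i=1$ then predict $p$", followed by a default prediction. The first rule that fires determines the output. This is the class $\mathcal R^1_k$ of [21]. Conditions mined in advance, as in [2], can be regarded as features. We write $\mathrm{err}$ for the probability of a wrong prediction, on a dataset or under a distribution.

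A *linear classifier* predicts $1$ if and only if $w_0+\sum_i w_ix_i>0$. It is *$k$-sparse* if at most $k$ of $w_1,\dots,w_d$ are nonzero. Geometrically decreasing weights show that every rule list of length $k$ is a $k$-sparse linear classifier, even if conditions $x_i=0$ are allowed. A *$J$-ensemble* is any Boolean function of $J$ linear classifiers.

We write $x_S$ for the restriction of $x$ to a set $S$ of features, and $\mathrm{TV}$ for total variation distance. Our computational conclusions use the following assumption.

**Assumption 3.1.** NP is not contained in $\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.

Our reduction relies on three published results.

**Theorem 3.2 (PCP theorem [3, 4]).** *There is a constant $\gamma_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.*

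We call formulas of the second kind *far*. By repeating clauses and halving $\gamma_0$, we may assume that the formula $\varphi$ has $L=2^D$ clauses, numbered from $0$, with $D$ sufficiently large. Asymptotic notation refers to $D\to\infty$, with all accuracy parameters fixed.

**Theorem 3.3 (Lossless expanders [18]).** *Fix $\beta>0$. For all $N\ge G\ge2$ and $\nu\in(0,1)$ there is an explicit map $\Gamma:[N]\times[\Delta]\to[Q]$, with*
$$\Delta=O\big((\log N\log G/\nu)^{1+1/\beta}\big),\qquad Q\le\Delta^2G^{1+\beta},$$
*such that $|\Gamma(S\times[\Delta])|\ge(1-\nu)\Delta|S|$ whenever $|S|\le G$.*

**Theorem 3.4 (Erdős [14]).** *Suppose that at least $r\ge1$ numbers in a finite real sequence have absolute value at least $\theta>0$. The sum of a uniformly random subsequence lies in any given half-open interval of length $\theta$ with probability at most $1/\sqrt r$.*

## 4 Hardness of Learning Rule Lists

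Our main result is the following.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$ and $J\ge1$. Given $\varphi$, one can sample in time $\mathrm{poly}(d)$ from a distribution on instances with $d=2^{\Theta(D^{17})}$ features, where $d$ is a power of two, such that:*

1. *if $\varphi$ is satisfiable, some rule list of length $d^{o(1)}$ has error at most $d^{-1+\varepsilon}$;*
2. *if $\varphi$ is far, every $J$-ensemble has error at least $1/2-\varepsilon$.*

We first give the idea. The features will be answers to questions about $\varphi$. A group of features will carry information on the label only if its answers agree. When $\varphi$ is far, any set of answers has few agreements compared with its size (Section 4.1).

To exploit this, each additional feature must make a rule list more likely to stop early. We enforce this through a second test, of half the weight, that contains the whole answer to the first. The second test needs a third, and so on. Such a chain would make the intended rule list too long, so we gradually merge old questions by hashing (Section 4.2).

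Section 4.3 turns the tests into labelled instances. Section 4.4 obtains the optimal exponent and extends the bound to linear classifiers. The proofs of three auxiliary lemmas are in the Appendix.

### 4.1 A game that is sound against lists of any size

An *answer* to a clause is an assignment to its variables that satisfies it. A *probe* of a clause is blank with probability $1/2$, and is otherwise a uniformly chosen variable of the clause. An answer to the clause induces an answer to the probe: the empty string, or the value of the variable. A *block* is a sequence of $b$ independent uniform clauses, which are probed independently.

Let $g(C,a)\ge0$ be a function of a block $C$ and an answer $a$. For a sequence of probes $\pi$ with answer $o$, define
$$(\mathsf Ag)(\pi,o)=\mathbb E_{C\mid\pi}\sum_{a\text{ induces }o}g(C,a),\qquad(\mathsf Bg)(C)=\sum_ag(C,a).$$
The norms are $\|\mathsf Ag\|^2=\mathbb E_\pi\sum_o(\mathsf Ag)(\pi,o)^2$ and $\|\mathsf Bg\|^2=\mathbb E_C(\mathsf Bg)(C)^2$.

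**Lemma 4.2.** *If $\varphi$ is far, then $\|\mathsf Ag\|^2\le(1-\gamma)^b\|\mathsf Bg\|^2$ for all $g\ge0$, where $\gamma=\gamma_0^2/1152$.*

A *long question* $v$ consists of $t$ independent blocks. Its *short question* $c$ consists of a uniform $r\in[t]$, the first $r-1$ blocks, and probes of block $r$. An answer to $v$ induces an answer to $c$.

**Lemma 4.3.** *Let $\varphi$ be far, and let $S_v$ be any set of answers for each long question $v$. Let $p(c,o)$ be the probability, over $v$ given $c$, that some member of $S_v$ induces $o$. Then*
$$\mathbb E_c\sum_op(c,o)^2\le\eta_0\,\mathbb E_v|S_v|,\qquad\text{where }\eta_0=(1-\gamma)^b+4/t.$$

*Proof.* Let $n_r(v)$ count the distinct prefixes of $r$ blocks among the members of $S_v$. Call such a prefix *sole* if no other such prefix has the same first $r-1$ blocks. At most $2(n_r(v)-n_{r-1}(v))$ of them are not sole.

Let $p_1(c,o)$ and $p_2(c,o)$ be the probabilities that $o$ is induced by a sole prefix and by a non-sole prefix of $r$ blocks, respectively. Since $p\le\min\{1,p_1+p_2\}$, we have $p^2\le p_1^2+2p_2$. The differences $n_r-n_{r-1}$ telescope, so
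$$\mathbb E_c\sum_op_2(c,o)\le\frac2t\,\mathbb E_v|S_v|.$$

Now fix $r$, the first $r-1$ blocks, and an answer $\zeta$ to them. Let $g(C,a)$ be the probability, over the later blocks, that $(\zeta,a)$ is a sole prefix when block $r$ is $C$. These events are disjoint for different $a$. Hence $\mathsf Bg\le1$, and the corresponding values of $p_1$ equal $\mathsf Ag$. By Lemma 4.2, they contribute at most $(1-\gamma)^b\,\mathbb E_C(\mathsf Bg)(C)$. Summing over $\zeta$ and averaging gives $(1-\gamma)^b$ times the expected number of sole prefixes, which is at most $\mathbb E_v|S_v|$. ∎

From now on $b,t\ge2$ are constants, chosen so that $\eta_0<1$ is as small as required.

### 4.2 Chaining the game with few questions

Set $G=2^{D^4}$ and $s=4D^4$, so that $2^s=G^4$. A *word* is a string of $s$ bits. We encode answers to clauses injectively as words.

Apply Theorem 3.3 with $N=2^{2s}$, $\beta=1$ and $\nu=1/(2stb)$. Then $\Delta=D^{O(1)}$ and $Q\le2^s$. Thus $\Gamma(\cdot,u)$ hashes two words to one, using a *seed* $u\in[\Delta]$. One seed can be used in many places at once.

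**Lemma 4.4.** *Let $S$ be a set of at most $G$ tuples, each consisting of an arbitrary first entry and $r\le stb$ pairs of words. Keep the first entry and hash every pair with the same uniform seed. The expected size of the image of $S$ is at least $|S|/2$.*

The chain has steps $1,\dots,s$. The multiples of $D$ are *hashing steps*. A *transcript* consists of independent pairs $(v_j,c_j)$ of a long question and its short question, for $0\le j\le s+1$, and an independent uniform seed for each hashing step.

**Registers.** We maintain a sequence of *registers*, initially empty. Each has an integer address and room for two words, numbered $0$ and $1$. Step $j$ does the following.

1. If $j$ is a hashing step, each existing register changes its address from $A$ to $\lfloor A/2\rfloor$. Its word number $A\bmod2$ is *marked* for this step.
2. For each of the $tb$ clauses of $v_{j-1}$, a new register is appended. If the clause has number $A$, the register has address $\lfloor A/2\rfloor$, and its word number $A\bmod2$ is marked for this step.

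**Nodes.** For $0\le j\le s$, the *node* $U_j$ records $j$, $v_j$, $c_{j+1}$, the seeds of the hashing steps up to $j$, and the sequence of addresses after step $j$. It does not record the marks. A *state* of $U_j$ consists of an answer to $v_j$, an answer to $c_{j+1}$, and two words for each register.

A register older than $D^2$ steps has address $0$. A node is therefore described by
$$O(D^3)+(s/D)\lceil\log\Delta\rceil=O(D^3\log D)$$
bits. Hence there are only $G^{o(1)}$ nodes. Each has $2^{O(D^8)}$ states.

**Summaries.** Given the transcript, we compare states of $U_{j-1}$ and $U_j$ through their *summaries* at step $j$, defined entry by entry:

| Entry | From a state of $U_{j-1}$ | From a state of $U_j$ |
|---|---|---|
| Each old register, at a hashing step | hash of its two words, with the seed of step $j$ | its marked word |
| Each old register, at other steps | its two words | its two words |
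| Each new register | the answer to its clause in $v_{j-1}$ | its marked word |
| The question $c_j$ | the answer to $c_j$ | the answer to $c_j$ induced by that to $v_j$ |

**Tests and classes.** A *test* of step $j$ is a transcript together with a second pair $(v'_j,c'_{j+1})$. Here $v'_j$ is drawn afresh from the law of $v_j$ given $c_j$, and $c'_{j+1}$ is an independent short question. Substituting this pair in $U_j$ gives a node $U'_j$, whose summaries are defined in the same way.

A *class* is a test together with a possible summary $\sigma$. It has three *sides*, one for each $U$ among $U_{j-1},U_j,U'_j$. The side consists of the pairs $(U,\lambda)$ such that the state $\lambda$ has summary $\sigma$. The *weight* of the class is
$$\kappa=L\,2^{-j}\Pr[\text{test}].$$

A node contains at least two uniform clauses, so it has probability at most $L^{-2}$. Consequently, for each pair $(U,\lambda)$,
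$$\sum_{\text{classes}}\kappa\cdot\#\{\text{sides containing }(U,\lambda)\}\le1.\tag{1}$$

**Lemma 4.5.** *If $\varphi$ is satisfiable, one can choose one state per node so that the three summaries agree in every test.*

*Proof.* Answer all questions according to a satisfying assignment. Let $T_0(A)$ encode its answer to clause $A$, with $T_0(A)$ the zero word for $A\ge L$. For a given register, let $u_1,u_2,\dots$ be the seeds of the hashing steps after its creation, and set
$$T_{i+1}(A)=\Gamma\big((T_i(2A),T_i(2A+1)),u_{i+1}\big).$$
If the register has address $A$ after $i$ of these steps, fill it with $T_i(2A)$ and $T_i(2A+1)$. The position of a register determines when it was created, so these words depend only on the node. Each row of the table then agrees by construction. ∎

We call these states *honest*. Given lists $S_U$ of states, a side is *met* if it contains some $(U,\lambda)$ with $\lambda\in S_U$. Let $W_1$ and $W_2$ be the total weights of the classes met on at least one side and on at least two sides.

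**Lemma 4.6.** *If $\varphi$ is far and all lists have size at most $G$, then*
$$W_2\le10\sqrt{\eta_0}\,W_1+2LG^{-3}.$$

*Proof.* Let $M_j=\mathbb E|S_{U_j}|$. At a hashing step $j$, the seed is independent of $U_{j-1}$. By Lemma 4.4, the list $S_{U_{j-1}}$ has at least $M_{j-1}/2$ summaries in expectation. At other steps, its summary map is injective. Thus
$$W_1\ge\frac L2\sum_{j=1}^s2^{-j}M_{j-1}.\tag{2}$$

For a step $j$, let $\omega$ consist of all seeds and all pairs $(v_i,c_i)$ with $i<j$. Let $p(\omega,c_j,\sigma)$ be the conditional probability that $\sigma$ is the summary of a member of $S_{U_j}$. We claim that
$$\mathbb E\sum_\sigma p(\omega,c_j,\sigma)^2\le\eta_0M_j.\tag{3}$$

Fix $\omega$ and $c_{j+1}$, so that $U_j$ depends only on $v_j$. Partition $S_{U_j}$ according to the register entries of the summary. These entries do not depend on $c_j$. For each value of these entries, apply Lemma 4.3 to the answers to $v_j$ that occur in the corresponding part. The sizes of these sets of answers add up to at most $|S_{U_j}|$. Summing over the values, and averaging over $c_{j+1}$ with Jensen's inequality, proves (3).

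Given $\omega$ and $c_j$, the nodes $U_j$ and $U'_j$ are independent and identically distributed. By (3), their lists share at most $\eta_0M_j$ summaries in expectation. The summaries of $S_{U_{j-1}}$ are determined by $\omega$ and $c_j$. By Cauchy–Schwarz, this list shares at most $\sqrt{\eta_0M_{j-1}M_j}$ summaries in expectation with each of the other two.

The three bounds add up to at most $\sqrt{\eta_0}(M_{j-1}+2M_j)$. Therefore
$$W_2\le\sqrt{\eta_0}\,L\Big(5\sum_{j=1}^s2^{-j}M_{j-1}+2^{1-s}M_s\Big).$$
The statement follows from (2), $M_s\le G$ and $2^s=G^4$. ∎

### 4.3 From tests to labelled instances

We now define a distribution $P_y$ of feature vectors for each label $y\in\{0,1\}$. The set $\mathcal F$ of *base features* consists of the triples $(U,\lambda,i)$, where $\lambda$ is a state of the node $U$ and $i\in[s]$ is a *level*. Note that $G\le|\mathcal F|\le2^{O(D^8)}$.

For each class, each of its three sides, and each *index* $i\in[s]$, define an *atom*. It is the set consisting of

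- the features of level $i$ on the chosen side, and
- the features of level $i-1$ on the other two sides.

There are no features of level $0$. The *rate* of the atom is $\kappa2^{-i}$, where $\kappa$ is the weight of the class.

To sample from $P_y$, consider the atoms with index $i\equiv y\pmod2$. Select each independently with probability $1-e^{-\text{rate}}$, and set to $1$ exactly the features in the selected atoms. Computing these probabilities to polynomially many bits has negligible effect on what follows.

The highest level in an atom reveals $y$. A single side does not. Below the last level, its features of level $i$ are turned on by one atom of rate $\kappa2^{-i}$ under one label, and by two atoms of half that rate under the other.

**Theorem 4.7.** *For every $\eta>0$ there are constants $b,t$ such that the following holds.*

1. *If $\varphi$ is satisfiable, there is a sequence of $G^{o(1)}$ rules such that under each $P_y$, with probability at least $1-e^{-L/4}$, some rule fires and the first one to fire predicts $y$.*
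2. *If $\varphi$ is far, there is a monotone subadditive function $h$ on subsets of $\mathcal F$, with $h(\emptyset)=0$ and $h(\{f\})\le1$, such that for all $|S|\le G$ and both $y$,*
$$P_y[x_S=0]\le e^{1/G-h(S)},\qquad\mathrm{TV}(P_0|_S,P_1|_S)\le\eta\,h(S)+1/G.$$

*Proof.* For the first part, list the features with honest states in decreasing order of level. A feature of level $i$ predicts $i\bmod2$. There are $s\cdot G^{o(1)}=G^{o(1)}$ rules.

By Lemma 4.5, a class has an honest state on all three sides or on none. An atom of index $i$ that contains an honest feature therefore contains one of level $i$, and none of higher level. So the first rule to fire predicts $y$. The honest classes of step $1$ have total weight $L/2$. Their atoms of index $1$ or $2$ have total rate at least $3L/8$ under either label. This bounds the probability that no rule fires.

For the second part, fix $S$. For each side of a class, take the lowest level of a feature of $S$ on that side, or $\infty$ if there is none. Let $i_1\le i_2$ be the two smallest of these three numbers, and call a side attaining $i_1$ the *first side*. Define
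$$h(S)=\sum_{\text{classes}}\kappa\,2^{-i_1}.$$
This function is monotone and subadditive, and $h(\{f\})\le1$ by (1).

For the analysis, add atoms of index $s+1$, defined by the same rule with no features of level $s+1$. By (1), those that intersect $S$ have total rate at most $|S|2^{-s}\le G^{-3}$. Now, under either label and for each $i\in[s]$, the atoms of a class that use level $i$ on the first side have total rate exactly $\kappa2^{-i}$. Taking $i=i_1$ and removing the added atoms proves the bound on $P_y[x_S=0]$.

For $i\le i_2-2$, the atoms in this group use levels at most $i+1<i_2$ on the other sides. They therefore all have the same intersection with $S$, under both labels. The groups for different $i$ are disjoint, so we can couple their effects on $x_S$ to be identical under the two labels.

Every remaining atom of the class that intersects $S$ has index at least $i_2-1$. Their total rate, over both labels, is at most $3\kappa\sum_{i\ge i_2-1}2^{-i}=12\kappa2^{-i_2}$. Hence
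$$\mathrm{TV}(P_0|_S,P_1|_S)\le12\sum_{\text{classes}}\kappa\,2^{-i_2}+G^{-3}.$$

For each $i\ge1$, apply Lemma 4.6 to the lists of states that have a feature of level at most $i$ in $S$. Multiply by $2^{-i-1}$ and sum over $i$. This gives
$$\sum_{\text{classes}}\kappa\,2^{-i_2}\le10\sqrt{\eta_0}\,h(S)+LG^{-3}.$$
Choosing $b,t$ with $120\sqrt{\eta_0}\le\eta$ completes the proof. ∎

### 4.4 Optimal exponents and linear classifiers

To handle linear classifiers, we replace each feature by many copies and turn on a random subset of them. The next lemma chooses the subsets so that one term dominates any weighted sum. The classifier then behaves like a rule list.

**Lemma 4.8.** *Fix $\delta\in(0,1/2)$ and let $F$ be sufficiently large. There are $K=2^{O(\log^2F)}$ and a random set $Z\subseteq[K]$, samplable in time $\mathrm{poly}(K)$, with $\Pr[Z=\emptyset]\le2^{-F}$ and the following property.*

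*Take any real $w_0$ and at most $F$ vectors $w_f\in\mathbb R^K$. Let $\xi_f=\sum_{z\in Z_f}w_{f,z}$, where the $Z_f$ are independent copies of $Z$. With probability at least $1-4\delta-3/F$, the sum $w_0+\sum_f\xi_f$ has the same sign as each of its terms of largest absolute value.*

*Proof of Theorem 4.1.* The constants $\eta$ and $\delta$ are chosen at the end. Set $m=D^{13}$ and $F=m|\mathcal F|$. Lemma 4.8 gives $K=2^{O(D^{16})}$.

Apply Theorem 3.3 to $\mathcal F$, with $\nu=1/2$ and $\beta=\varepsilon/2$. It assigns $D^{O(1)}$ elements of a set $[Q]$ to each base feature, where $Q\le G^{1+\varepsilon/2+o(1)}$. We call them the *alarms* of the feature. Any $r\le G$ features have at least $r/2$ distinct alarms in total.

**The distribution.** Draw $y$ uniformly. Then, independently for each *round* $q\in[m]$:

- draw $x^q$ from $P_y$;
- turn on each alarm independently with probability $D/G$;
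- draw a set $Z_{q,f}$ as in Lemma 4.8 for each $f\in\mathcal F$.

The pair $(q,f)$ is *alarmed* if an alarm of $f$ is on in round $q$. It is *active* if it is alarmed or $x^q_f=1$.

There is one final feature for each $q\in[m]$, $\tau\in[Q]^{q-1}$, $f\in\mathcal F$ and $z\in[K]$. It equals $1$ exactly when $(q,f)$ is active, $z\in Z_{q,f}$, and alarm $\tau_i$ is on in round $i$ for every $i<q$. Their number is at most $2^{(1+\varepsilon/2+o(1))D^{17}}$. Add features that are always $0$ to reach $d=2^{\lceil(1+\varepsilon)D^{17}\rceil}$.

**Satisfiable formulas.** Take the rules of Theorem 4.7, and call the alarms of their features *relevant*. There are $G^{o(1)}$ relevant alarms.

Our list goes through the rounds in decreasing order. Within round $q$ it follows the order of the base rules. It replaces the rule on $f$ by rules with the same prediction on all features $(q,\tau,f,z)$ for which $\tau$ consists of relevant alarms. Its length is $G^{o(m)}K=d^{o(1)}$.

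Suppose that some round has no relevant alarm on, and let $q$ be the first such round. No rule of a later round fires. If all sets $Z_{q,f}$ are nonempty, the rules of round $q$ act as the base rules act on $x^q$. The error is therefore at most
$$\big(G^{-1+o(1)}\big)^m+me^{-L/4}+F2^{-F}\le2^{-(1-o(1))D^{17}}\le d^{-1+\varepsilon}.$$

**Far formulas.** Consider one of the $J$ linear classifiers. Its linear form equals
$$w_0+\sum_{(q,f)\text{ active}}\xi_{q,f},\qquad\xi_{q,f}=\sum_{z\in Z_{q,f}}\ \sum_{\tau\text{ on}}w_{q,\tau,f,z},$$
where "$\tau$ on" means that each $\tau_i$ is on in round $i$. Order the pairs $(q,f)$ by decreasing $|\xi_{q,f}|$, breaking ties in a fixed way. This order depends only on the alarms and on the sets $Z_{q,f}$.

Apply Lemma 4.8 conditionally on $y$, the alarms and the vectors $x^q$. Except with probability $4\delta+o(1)$, the prediction is given by the sign of whichever is larger in absolute value: $w_0$, or the term of the first active pair. If no pair is active, it is given by $w_0$.

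The relative order of the pairs of round $q$ is independent of the alarms of round $q$. Its first $\lfloor G/J\rfloor$ pairs thus contain an alarmed one, except with probability $e^{-\Omega(D)}$. By a union bound, this holds for all rounds and all $J$ classifiers with probability $1-o(1)$. Fix alarms and sets $Z_{q,f}$ for which it holds. They are independent of $y$ and of the vectors $x^q$.

For a set $S$ of pairs, let $S_q$ be its features in round $q$, and put $\bar h(S)=\sum_qh(S_q)$. Fix a constant $H$. For each classifier, take the longest prefix of its order that has no alarmed pair and has $\bar h\le H+1$. This prefix has at most $G/J$ pairs in each round.

If the prefix contains all pairs, or is followed by an alarmed pair, the bits $x^q_f$ on the prefix determine the first active pair. Otherwise its $\bar h$ value exceeds $H$. These bits then determine the first active pair unless they are all zero, which has probability at most $e^{m/G-H}$.

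Let $S$ be the union of the $J$ prefixes. Then $|S_q|\le G$ and $\bar h(S)\le J(H+1)$. The rounds are independent given $y$. By Theorem 4.7, the laws of the bits on $S$ under the two labels are at distance at most $\eta J(H+1)+m/G$. No function of these bits predicts $y$ with a larger advantage.

Collecting the exceptional events, the ensemble has error at least
$$\tfrac12-\eta J(H+1)-J(4\delta+e^{-H})-o(1).$$
Choose $\delta$ small, $H$ large, and then $\eta$ small, so that this is at least $1/2-\varepsilon$. ∎

## 5 Consequences

In this section we apply Theorem 4.1 to finite datasets and to sample sizes. We then show that the exponents cannot be improved.

### 5.1 Fitting a dataset

**Corollary 5.1.** *Fix $\varepsilon\in(0,1/2)$. Under Assumption 3.1, no randomized polynomial time algorithm distinguishes the following two kinds of datasets with $n$ instances and $n$ features:*

1. *some rule list of length at most $n^\varepsilon$ makes no mistakes;*
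2. *every $n^{1-\varepsilon}$-sparse linear classifier, and so every rule list of at most that length, has error at least $1/2-\varepsilon$.*

*Proof.* Apply Theorem 4.1 with $\varepsilon/4$ and $J=1$. Draw $n_0$ instances, where $n_0=\Theta(d^{1-\varepsilon/2})$ is a power of two. Repeat each $d/n_0$ times, so that $n=d$.

If $\varphi$ is satisfiable, the short list makes a mistake with probability at most $n_0d^{-1+\varepsilon/4}=o(1)$.

Suppose that $\varphi$ is far. The $d^{1-\varepsilon}$-sparse linear classifiers have VC-dimension $O(d^{1-\varepsilon}\log d)$. By uniform convergence [1], with probability $1-o(1)$ all their empirical errors are within $o(1)$ of their true errors.

A distinguishing algorithm would thus solve the problem of Theorem 3.2 in randomized quasi-polynomial time. ∎

The guarantee sought in [21] is loss at most $\mathrm{OPT}+\varepsilon'\max\{\mathrm{OPT},\theta\}$, where the loss is $\mathrm{err}(R)+\alpha|R|$. For $\alpha=0$, Corollary 5.1 excludes this guarantee in polynomial time for all constants with $\varepsilon'\theta<1/2$. This holds even when $\mathrm{OPT}=0$ and the length bound $n^\varepsilon$ is relaxed to $n^{1-\varepsilon}$. For $\alpha=n^{-1+\varepsilon}$ and no length bound, it is hard to distinguish optimal loss at most $n^{-1+2\varepsilon}$ from optimal loss at least $1/2-\varepsilon$.

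### 5.2 Sample sizes of efficient learners

**Corollary 5.2.** *Fix $\varepsilon\in(0,1/2)$ and $J\ge1$. Under Assumption 3.1, there is no learner with the following behavior. For every distribution on $\{0,1\}^d$ labelled without noise by a rule list of length at most $d^\varepsilon$, it uses $d^{1-\varepsilon}$ examples and $\mathrm{poly}(d)$ time, and with probability at least $2/3$ outputs a $J$-ensemble of error at most $1/2-\varepsilon$.*

*Proof.* Run the learner on the distribution of Theorem 4.1 with parameter $\varepsilon/2$.

If $\varphi$ is satisfiable, then with probability $1-o(1)$ every example it draws is labelled as the short list would label it. With probability at least $2/3-o(1)$, its output therefore has error at most $1/2-\varepsilon+o(1)$.

If $\varphi$ is far, every $J$-ensemble has error at least $1/2-\varepsilon/2$. Estimating the error on fresh examples separates the two cases. ∎

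Without the time bound, $O(d^\varepsilon\log d)$ examples suffice [21].

### 5.3 Tightness of the bounds

The following observation about the greedy algorithm is folklore.

**Proposition 5.3.** *If some rule list makes $M$ mistakes on a dataset, one can find in polynomial time a list of length at most $\min\{n,d\}$ that makes at most $(d+1)M$ mistakes.*

*Proof.* Repeatedly choose, among the rules and defaults that cover some remaining instance, one that makes the fewest mistakes on the remaining instances. Then remove the instances it covers. The first rule or default of the reference list that covers a remaining instance is a candidate with at most $M$ mistakes. There are at most $\min\{n,d+1\}$ iterations, and at most $d$ of them choose a rule. ∎

Thus the length $n^{1-\varepsilon}$ in Corollary 5.1 cannot be raised to $n$. The error $d^{-1+\varepsilon}$ in Theorem 4.1 cannot be lowered to $o(1/d)$. Finally, there are $2^{O(d\log d)}$ lists without repeated features, so the same algorithm learns to constant accuracy from $O(d\log d)$ noiseless examples [22]. The exponent in Corollary 5.2 is therefore also optimal.

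## 6 Conclusions

We showed that a short and perfect rule list does not help an efficient algorithm to find a compact rule list or linear classifier with any constant advantage over random guessing. In the worst case, the greedy algorithm has the optimal exponents for length, sample size and noise tolerance. Methods with stronger guarantees must either spend superpolynomial time, as exact solvers do, or rely on properties of the data.

Two questions are left open here. Our reduction takes quasi-polynomial time, and we do not know whether polynomial time suffices. Our bounds also concern linear classifiers over the given features and constant-size ensembles of them. They do not cover learners that form new conjunctions of features, or that output arbitrary circuits.

## A Appendix

### A.1 Proofs of Sections 4.1 and 4.2

*Proof of Lemma 4.2.* First let $b=1$. For every $g\ge0$ and every probe $\pi$, Jensen's inequality gives
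$$\sum_o(\mathsf Ag)(\pi,o)^2\le\mathbb E_{C\mid\pi}(\mathsf Bg)(C)^2.$$
In particular, $\|\mathsf Ag\|\le\|\mathsf Bg\|$.

Write $\rho=\mathsf Bg$ and normalize so that $\mathbb E\rho^2=1$. Let $\mu=\mathbb E\rho$ and $\sigma^2=1-\mu^2$. The blank probe contributes $\mu^2/2$, so $\|\mathsf Ag\|^2\le1-\sigma^2/2$. This suffices if $\sigma\ge\gamma_0/24$.

Otherwise write $g(C,a)=\rho(C)g_0(C,a)$, where each $g_0(C,\cdot)$ is a probability vector. Assign to each variable $\pi$ a value $o$ that maximizes $(\mathsf Ag_0)(\pi,o)$. Then $\|\mathsf Ag_0\|^2$ is at most the probability that an answer drawn from $g_0$ agrees with this assignment on the probe.

The assignment violates at least a fraction $\gamma_0$ of the clauses. On each of those, the probe exposes a disagreement with probability at least $1/6$. Hence $\|\mathsf Ag_0\|\le1-\gamma_0/12$, and
$$\|\mathsf Ag\|\le\mu\|\mathsf Ag_0\|+\|\mathsf A(|\rho-\mu|g_0)\|\le1-\gamma_0/12+\sigma\le1-\gamma_0/24.$$
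This proves the case $b=1$.

For general $b$, both operators are tensor powers of the one-clause operators, which preserve nonnegativity. Replace the factors of $\mathsf A$ by those of $\mathsf B$, one at a time. At each replacement, fix the arguments in the other coordinates, apply the case $b=1$, and then sum and average over those arguments. Each replacement gives a factor $1-\gamma$. ∎

*Proof of Lemma 4.4.* Let $p$ be a distribution on pairs of words with support of size at most $G$. Given a uniform seed $u$ and the hash of a sample from $p$, guess the most likely preimage. The success probability is
$$\mathbb E_u\sum_w\max_{x:\Gamma(x,u)=w}p(x)=\int_0^1\mathbb E_u\big|\Gamma(\{x:p(x)>\theta\},u)\big|\,d\theta\ge1-\nu,$$
by Theorem 3.3.

Now draw a uniform tuple from $S$, and decode its pairs in order. Each time, let $p$ be the conditional law of the next pair given the first entry and the earlier pairs. When supplied with the true earlier pairs, each guess fails with probability at most $\nu$. The whole tuple is therefore recovered from its image with probability at least $1-r\nu\ge1/2$. For each seed, the recovered tuples have distinct images, and the statement follows. ∎

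### A.2 Proofs of Section 4.4

*Proof of Lemma 4.8.* Set $X=F^{12}$, $I=\lceil(2/\delta)\ln F\rceil$ and $K=F^2X^{2I}$. We define random multisets $Z^{(0)},\dots,Z^{(I)}$. The multiset $Z^{(0)}$ is one uniform element of $[K]$. To form $Z^{(i+1)}$, take $X$ independent copies of $Z^{(i)}$, keep each with probability $1/2$, and join those kept.

Let $Z=Z^{(\iota)}$, where $\Pr[\iota=i]=\delta(1-\delta)^i$ for $0\le i<I$. The remaining probability, at most $F^{-2}$, goes to $\iota=I$.

By induction, each $Z^{(i)}$ is empty with probability at most $(3/4)^X\le2^{-F}$. An element is repeated in $Z$ with probability at most $X^{2I}/K=F^{-2}$. At a total cost of $1/F$, we may therefore compute all the sums $\xi_f$ with multiplicities.

Fix a weight vector and $\theta>0$. Let $\xi^{(i)}$ and $\xi$ be the sums of the weights over $Z^{(i)}$ and $Z$. We claim that
$$\Pr[|\xi^{(i)}|\ge\theta]>F^{-2}\quad\Longrightarrow\quad\Pr[|\xi^{(i+1)}|\le F^2\theta]\le F^{-2}.\tag{4}$$

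By a Chernoff bound, at least $F^{10}/2$ of the $X$ copies have a sum of absolute value at least $\theta$, except with probability $e^{-F^{10}/8}$. Condition on the copies, and cover $[-F^2\theta,F^2\theta]$ by $2F^2+1$ half-open intervals of length $\theta$. Theorem 3.4 bounds the probability of their union by $\sqrt2(2F^2+1)F^{-5}$. This proves (4).

Let $i^*$ be the first index that satisfies the premise of (4), if there is one. The conclusion of (4) implies its premise at the next index. Hence $\Pr[\theta\le|\xi^{(i)}|\le F^2\theta]\le F^{-2}$ for all $i\ne i^*$, and $\Pr[|\xi^{(i)}|>F^2\theta]\ge1/2$ for all $i>i^*$. If $i^*<I$, then $\Pr[\iota=i^*]\le2\delta\Pr[\iota>i^*]$. In every case,
$$\Pr[\theta\le|\xi|\le F^2\theta]\le4\delta\Pr[|\xi|>F^2\theta]+2F^{-2}.\tag{5}$$

Let $B_f$ be the largest absolute value among the terms other than $\xi_f$, including $w_0$. The conclusion of the lemma holds if all terms vanish, or if one term exceeds $F$ times every other in absolute value. If it fails, some $f$ therefore has $B_f>0$ and $B_f/F\le|\xi_f|\le FB_f$.

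Since $B_f$ is independent of $\xi_f$, we may apply (5) with $\theta=B_f/F$. The probability of failure is at most
$$4\delta\sum_f\Pr[|\xi_f|>FB_f]+2/F\le4\delta+2/F,$$
because the events in the sum are disjoint. Adding the cost $1/F$ of repeated elements completes the proof. ∎
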